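# Expansions for the early and late steps of the Forward Search, and the distribution of its stopping time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Forward Search fits a regression to subsets of growing size $m$ out of $n$ observations and tests for an outlier at each step. We expand its test statistics and estimators, with remainders that are uniformly negligible on the scale of the leading terms, when $m/n^{4/5}\to\infty$ and $n-m\to\infty$. Neither condition can be dropped. We also find the limit distribution in the last steps and, for suitably growing critical values, the asymptotic distribution of the stopping time. The results are for time series regressions without outliers, with four moments for errors and regressors, and with a smooth, symmetric, unimodal error density that has regular tails. A rate of convergence is assumed for the estimator entering the first monitored step. In the location model, under one further condition on the density, this rate is automatic if the search starts from $\mathrm O(n^{4/5})$ observations.

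**Keywords:** Darling–Erdős theorem, empirical processes, Forward Search, outlier detection, weighted approximation.

**JEL Classification:** C2

## 1 Introduction

Johansen and Nielsen (2010), henceforth JN, analyse one step of the Forward Search of Atkinson, Riani and Cerioli (2010), henceforth ARC, in a location-scale model. Their Theorems 5.1–5.3 expand the test statistic and the estimators for a subset of size $m=\psi n+\mathrm O(1)$, where $0<\psi<1$. They point out that large $\psi$ may call for another theory, and they ask what happens at the step $\hat m$ where the search stops.

The strongest later results known to us are those of Johansen and Nielsen (2016a); see also Berenguer-Rico, Johansen and Nielsen (2019). They treat the full algorithm in time series regressions with more than eight moments, uniformly in $\psi_0\le\psi\le n/(n+1)$ for a fixed $\psi_0>0$. Their expansion of the test statistic has a leading term of order $(1-\psi)^{1/2}$ and a remainder $\mathrm o_{\mathsf P}(1)$. It therefore does not identify the distribution as $\psi\to1$. For known scale their remainder is $\mathrm o_{\mathsf P}(n^{-\omega})$ with $\omega<1/4$, which still leaves out the last $n^{1/2}$ steps. In related work, Johansen and Nielsen (2016b) study the fraction of falsely detected outliers, and Cerioli, Farcomeni and Riani (2014) prove consistency of the multivariate search.

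Under the assumptions of §2.2 we bound the *relative* error of the expansions by a negative power of $n\psi^5(1-\psi)$, simultaneously over steps where this number is large. The expansions thereby extend to $m/n^{4/5}\to\infty$ and $n-m\to\infty$, and we show that they break down at both boundaries. The new steps matter, because a search with a constant critical value and controlled overall size raises asymptotically all its false alarms where $\psi\to0$ or $\psi\to1$. We find the distribution of $\hat m$ for such a search.

The use of compensators, chaining and an autoregression for the estimators comes from Koul and Ossiander (1994) and Johansen and Nielsen (2016a). Here the autoregressive coefficient may approach one, and the chaining is done on a scale that changes along the search. Weighted remainders for i.i.d. samples go back to Csörgő, Csörgő, Horváth and Mason (1986). The reduction of a standardized maximum to an Ornstein–Uhlenbeck process follows Darling and Erdős (1956), Eicker (1979) and Jaeschke (1979).

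The algorithm and the assumptions are set out in §2, and the expansions in §3. They are applied to the tests and the stopping time in §4, and §5 has some final comments. The theorems are proved in the Appendix.

## 2 The algorithm

The model is $y_i=x_i'\beta+\sigma\varepsilon_i$, $i=1,\dots,n$, where $x_i$ has fixed dimension. For some filtration, $x_i$ is $\mathcal F_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. The errors have variance one, known distribution function $\mathsf F$ and symmetric density $\mathsf f$. The absolute errors have distribution function $\mathsf G$, density $\mathsf g=2\mathsf f$ and hazard $\mathsf h=\mathsf g/(1-\mathsf G)$. The location model of JN is the case $x_i=1$.

With step $m$ we associate the numbers
$$\psi=m/n,\qquad t=1-\psi,\qquad u=\mathsf G^{-1}(\psi),\qquad g=\mathsf g(u),\qquad \tau=\mathsf E\,\varepsilon_1^21_{(|\varepsilon_1|\le u)},$$
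$$\lambda=\psi-ug,\qquad \rho=ug/\psi,\qquad d=(\psi t/n)^{1/2},\qquad s=(n\psi^3)^{-1/2},\qquad \kappa=n\psi^5t.$$
They get a subscript $m$ when needed. Note that $\kappa\to\infty$ if and only if $m/n^{4/5}\to\infty$ and $n-m\to\infty$.

### 2.1 Description of the algorithm

Choose an initial size $m_0$ and an initial estimator, denoted $\hat\beta^{(m_0-1)}$. Write $\hat r_i^{(m)}=|y_i-x_i'\hat\beta^{(m)}|$, with order statistics $\hat r^{(m)}_{(i)}$. For $m=m_0,\dots,n-1$ proceed as follows.

1. Select $S^{(m)}=\{i:\hat r_i^{(m-1)}\le\hat r_{(m)}^{(m-1)}\}$.
2. Let $\hat\beta^{(m)}$ be a least squares estimator based on $S^{(m)}$. The bias corrected variance estimator is $(\hat\sigma^{(m)})^2=(n\tau)^{-1}\sum_{i\in S^{(m)}}(\hat r_i^{(m)})^2$.
3. Compute the test statistic $T_m=\hat r^{(m)}_{(m+1)}/\hat\sigma^{(m)}$.

The tests are monitored from a deterministic step $m_1\ge m_0$ onwards.

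### 2.2 Assumptions

**Assumption 2.1** *The density $\mathsf f$ is positive, is non-increasing on $[0,\infty)$ and has three bounded derivatives, with $\mathsf f''(0)<0$ and $\mathsf E\varepsilon_1^4<\infty$. For some $C$ and all $v\ge1$,*
$$|\mathsf f'(v)|\le C\,\mathsf f(v)\mathsf h(v),\qquad C^{-1}\le v\,\mathsf h(v)\le C\log[e/\{1-\mathsf G(v)\}].$$

**Assumption 2.2** *For a deterministic invertible matrix $N=N_n$, the vectors $z_i=n^{1/2}N'x_i$ and the matrix $\Sigma_n=n^{-1}\sum_{i=1}^nz_iz_i'$ satisfy $n^{-1}\sum_{i=1}^n|z_i|^4=\mathrm O_{\mathsf P}(1)$ and $\Sigma_n^{-1}=\mathrm O_{\mathsf P}(1)$.*

We measure the estimation error by $b_m=\sigma^{-1}n^{-1/2}N^{-1}(\hat\beta^{(m)}-\beta)$, so that $\hat r_i^{(m)}=\sigma|\varepsilon_i-z_i'b_m|$. In the location model we take $z_i=1$.

**Assumption 2.3** *It holds that $\kappa_{m_1}\to\infty$ and $b_{m_1-1}=\mathrm O_{\mathsf P}(s_{m_1}\kappa_{m_1}^{1/4-\eta})$ for some $0<\eta\le1/4$.*

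**Comment 2.1** Assumption 2.1 covers the normal and logistic distributions and the $t$-distributions with more than four degrees of freedom. The bound on $\mathsf f'$ is the condition of Csörgő and Révész (1978). Assumption 2.2 covers polynomial trends, random walks and stationary autoregressions with four moments. We need fewer moments than Johansen and Nielsen (2016a), but more smoothness and an upper bound on the hazard.

**Comment 2.2** If $m_1=m_0$, the rate in Assumption 2.3 concerns the initial estimator. It holds with $\eta=1/4$ when $N^{-1}(\hat\beta^{(m_0-1)}-\beta)=\mathrm O_{\mathsf P}(1)$. If $m_0/n$ has a limit in $(0,1)$, it is the rate $\mathrm O_{\mathsf P}(n^{1/4-\eta})$ of Johansen and Nielsen (2016a).

## 3 The asymptotic expansions

### 3.1 The uniform result

The leading terms are built from
$$A_m=n^{-1}\sum_{i=1}^n\{1_{(|\varepsilon_i|\le u)}-\psi\},\qquad B_m=n^{-1}\sum_{i=1}^n\{\min(\varepsilon_i^2,u^2)-\mathsf E\min(\varepsilon_i^2,u^2)\},$$
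$$D_m=n^{-1}\sum_{i=1}^nz_i\varepsilon_i1_{(|\varepsilon_i|\le u)},\qquad L_m=(\lambda\Sigma_n)^{-1}D_m,\qquad \Pi_m=\prod_{j=m_1}^m\rho_j.$$
The scales of $A_m$, $L_m$ and $B_m/\tau$ are $d$, $s$ and $m^{-1/2}$, respectively. We say that a remainder $\mathcal R_m$ is uniformly $\mathrm o_{\mathsf P}(a_m)$ if $\max_m|\mathcal R_m|/a_m\to0$ in probability.

**Theorem 3.1** *Suppose Assumptions 2.1–2.3 hold. Let $0\le\nu<\eta$, and let $m_2\ge m_1$ satisfy $n-m_2\to\infty$. Then, uniformly in $m_1\le m\le m_2$,*
$$g\,(\sigma^{-1}\hat r^{(m)}_{(m+1)}-u)=-A_m+\mathrm o_{\mathsf P}(d\kappa^{-\nu}),\tag{3.1}$$
$$b_m=\Pi_mb_{m_1-1}+(1-\Pi_m)L_m+\mathrm o_{\mathsf P}(s\kappa^{-\nu}),\tag{3.2}$$
$$\sigma^{-2}(\hat\sigma^{(m)})^2-1=B_m/\tau+\mathrm o_{\mathsf P}(m^{-1/2}\kappa^{-\nu}),\tag{3.3}$$
$$g\,(T_m-u)=-A_m-\frac{ug}{2\tau}B_m+\mathrm o_{\mathsf P}(d\kappa^{-\nu}).\tag{3.4}$$
*Expansion (3.1) also holds for $\hat r^{(m-1)}_{(m)}$.*

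**Comment 3.1** Take $x_i=1$ and $m=m_0=m_1$, with $m/n$ converging in $(0,1)$. Then (3.1)–(3.3) give Theorems 5.1–5.3 of JN. The factor $u_\psi^4$ in the last of these should be read as $u_\psi^2$, as in Johansen and Nielsen (2016a, equation 3.3).

### 3.2 The case of a small initial set

Applications often start from very few observations. In the location model Theorem 3.1 then needs no condition on the initial estimator.

**Theorem 3.2** *Let $x_i=1$ and suppose Assumption 2.1 holds, with $\inf_{v\ge a}|\mathsf f'(v)|/\mathsf f(v)^2>0$ for each $a>0$. If $m_0=\mathrm O(n^{4/5})$ and $\kappa_{m_1}\to\infty$, then Assumption 2.3 holds for every $\eta<1/4$, whatever the initial estimator.*

The extra condition holds for the distributions in Comment 2.1.

### 3.3 The two ends of the range

We first describe the steps left out at the upper end. Let $\Gamma_1,\Gamma_2,\dots$ be the partial sums of independent standard exponential variables.

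**Theorem 3.3** *Suppose Assumptions 2.1 and 2.2 hold. Let $k$ be fixed and $m_0\le n-k$. Then, for any initial estimator,*
$$[\,n\{1-\mathsf G(T_{n-j})\}\,]_{j=1}^k\xrightarrow{\mathsf D}(\Gamma_j)_{j=1}^k.$$
*At $m=n-k$ the variable $ng(T_m-u)$ is $\mathrm O_{\mathsf P}(1)$. For normal errors it converges in distribution to $k\log(k/\Gamma_k)$.*

The next result shows that the range in Theorem 3.1 is sharp.

**Theorem 3.4** *Let $x_i=1$, suppose Assumption 2.1 holds, and let the initial estimator and $m_0\le m$ be arbitrary.*

*(i) If $m/n^{4/5}$ has a limit in $(0,\infty)$, then $b_m=L_m+\mathrm o_{\mathsf P}(s)$ and (3.1) with $\nu=0$ cannot both hold.*

*(ii) If $n-m$ is fixed and the errors are normal, then (3.4) with $\nu=0$ fails.*

**Comment 3.2** If $m_1$ is of order $n^{4/5}$, then $\Pi_{2m_1}\le\exp(-cn^{2/5})$ for some $c>0$. Part (i) at $m=2m_1$ therefore rules out the conclusion of Theorem 3.1. At this stage the error $s$ of the estimator is as large as the half-width $u$ of the selected band. The same width, $n^{-1/5}$, is critical for spurious modes of kernel density estimators; see Mammen, Marron and Fisher (1992).

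## 4 The distribution of the tests

### 4.1 A single test

Guided by (3.4), define
$$Z_m=n^{1/2}g\,(T_m-u)/\varsigma,\qquad \varsigma^2=\mathsf{Var}\Big\{1_{(|\varepsilon_1|\le u)}+\frac{ug}{2\tau}\min(\varepsilon_1^2,u^2)\Big\}.$$
Let $P_2(x)=(3x^2-1)/2$. As $\psi\to0$ we have $u^3g/(2\tau)=3/2+\mathrm O(\psi^2)$. The variable in braces is then a constant plus $1_{(|\varepsilon_1|\le u)}\{P_2(|\varepsilon_1|/u)+\mathrm O(\psi^2)\}$, where $\int_0^1P_2=0$ and $\int_0^1P_2^2=1/5$. As $t\to0$, its second term has standard deviation $\mathrm O(t\log t^{-1})$. Hence
$$\varsigma^2=\tfrac15\psi\{1+\mathrm O(\psi^2)\}\quad(\psi\to0),\qquad \varsigma^2=t\{1+\mathrm O(t^{1/2}\log t^{-1})\}\quad(t\to0).\tag{4.1}$$
Since $\varsigma$ is continuous and positive on $0<\psi<1$, the ratio $\varsigma^2/(\psi t)$ is bounded away from zero and infinity.

**Corollary 4.1** *Suppose Assumptions 2.1–2.3 hold, and let $m_1\le m<n$.*

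*(i) If $n-m\to\infty$, then $Z_m\xrightarrow{\mathsf D}\mathsf N(0,1)$.*

*(ii) If $m/n\to1$, then*
$$\sup_{v\ge0}\Big|\mathsf P(T_m\le v)-\sum_{j=m+1}^n\binom nj\mathsf G(v)^j\{1-\mathsf G(v)\}^{n-j}\Big|\to0.$$

**Proof of Corollary 4.1.** The variable defining $\varsigma^2$ is bounded uniformly in $\psi$, by (A.1) below, and $n\varsigma^2\to\infty$. So (i) follows from (3.4) and Lindeberg's theorem.

The sum in (ii) is the distribution function of the order statistic $|\varepsilon|_{(m+1)}$. Passing to subsequences, we may take $n-m$ to be constant or divergent. In the first case use Theorem 3.3. In the second, (i) and (4.1) show that $g(T_m-u)/d$ is asymptotically $\mathsf N(0,1)$. So is $g(|\varepsilon|_{(m+1)}-u)/d$, by (A.9) below with $b=0$. The limits are continuous, so the distribution functions converge uniformly. ■

**Comment 4.1** JN show that estimating the parameters invalidates the order statistic approximation of ARC for fixed $\psi$. By (ii), the approximation becomes asymptotically exact when $\psi\to1$, right up to the last step. When $\psi\to0$ and $m\ge m_1$, it overstates the asymptotic variance by a factor of five.

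### 4.2 The stopping time

Let $\hat m$ be the first $m\in[m_1,n-1]$ with $Z_m>q_n$, and put $\hat m=n$ if there is none. Write $\varphi$ for the standard normal density, and define
$$\chi_m=5\log\frac m{m_1}+\log\frac{n-m_1}{n-m}.$$

**Theorem 4.1** *Suppose Assumptions 2.1–2.3 hold. Let $q_n\to\infty$, with $q_n\varphi(q_n)\log n$ bounded away from zero and infinity. Then*
$$\max_{m_1\le m<n}\big|\mathsf P(\hat m>m)-\exp\{-\tfrac12\chi_mq_n\varphi(q_n)\}\big|\to0.$$

**Corollary 4.2** *Suppose Assumptions 2.1–2.3 hold and $\limsup m_1/n<1$. Let $0<\alpha<1$, and let $q_n>1$ solve*
$$\chi_{n-1}\,q_n\varphi(q_n)=-2\log(1-\alpha).$$
*Then $\mathsf P(\hat m<n)\to\alpha$. If instead $q_n$ is bounded, then $\mathsf P(\hat m<n)\to1$.*

**Proof of Corollary 4.2.** Here $\chi_{n-1}$ is of order $\log n$, so Theorem 4.1 applies with $m=n-1$. A bounded critical value is eventually below the solution for any given $\alpha<1$. ■

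**Comment 4.2** In Theorem 4.1 the probability of stopping with $\psi$ in a given compact subset of $(0,1)$ vanishes. If $m_1$ is of order $n^a$, where $4/5<a<1$, the early steps contribute $5(1-a)\log n$ to $\chi_{n-1}$ and the late steps contribute $\log n$. The factor five is caused by the estimation of $\sigma$.

## 5 Some final comments

The critical value in Corollary 4.2 depends only on $n$, $m_1$ and $\alpha$. Extreme value limits of this type are approached slowly, however, and we have not examined the accuracy in small samples.

We have not found the distribution of $T_m$ for $m=\mathrm O(n^{4/5})$. Nor have we extended Theorem 3.2 to general regressors, where Assumption 2.3 can instead be met by taking $m_0=m_1$. All results concern the statistic proposed by JN; the minimum deletion residual of ARC is not treated.

## A Proofs of main theorems

We write $a\lesssim b$ or $a=\mathrm O(b)$ if $|a|\le Cb$ for large $n$, with $C$ independent of $n$ and $m$. We write $a\asymp b$ if this holds in both directions. Besides standard martingale inequalities, three published results are used.

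* **(F)** A martingale sum with differences bounded by $a$ and total conditional variance at most $v$ exceeds $(2vy)^{1/2}+ay$ in absolute value with probability at most $2e^{-y}$ (Freedman, 1975).
* **(K)** The uniform empirical process $\alpha_n$ can be constructed together with a Brownian motion $W$, depending on $n$, so that $\sup_x|\alpha_n(x)-W(x)+xW(1)|=\mathrm O_{\mathsf P}(n^{-1/2}\log n)$ (Komlós, Major and Tusnády, 1975).
* **(P)** Let $X$ be a centred continuous Gaussian process with covariance $e^{-|y-y'|/2}$. If $q_n\to\infty$ and $a_nq_n\varphi(q_n)/2\to\theta\in[0,\infty)$, then $\mathsf P(\sup_{[0,a_n]}X\le q_n)\to e^{-\theta}$ (Pickands, 1969; Leadbetter, Lindgren and Rootzén, 1983, Chapter 12).

### A.1 Preliminary bounds

Put $\Lambda=\log(e/t)$ and $\lambda(c)=\mathsf G(c)-c\,\mathsf g(c)$, so that $\lambda'(c)=-2c\,\mathsf f'(c)\ge0$. Uniformly in $0<\psi<1$,
$$\tau\asymp\lambda\asymp\psi^3,\qquad \psi\lesssim u\lesssim\psi t^{-1/4},\qquad \psi t\lesssim ug\lesssim\psi t\Lambda,\qquad g\lesssim t\Lambda.\tag{A.1}$$
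For $\psi\le1/2$ this follows from a Taylor expansion at zero. For $\psi>1/2$ it follows from Markov's inequality and $g=t\,\mathsf h(u)$. In particular $1-\rho=\lambda/\psi\asymp\psi^2$ and $u^2d\lesssim\psi^3m^{-1/2}$.

Next, for some $c_0>0$,
$$v\asymp u,\qquad \mathsf f(v)\asymp g,\qquad \mathsf f'(v)\lesssim\psi g^2/t\qquad\text{when }|v-u|\le c_0\psi t/g.\tag{A.2}$$
This is immediate for $\psi\le1/2$. For $\psi>1/2$, note that $(1/\mathsf h)'=-1-\mathsf f'/(\mathsf f\mathsf h)$ is bounded. Thus $\mathsf h(v)\asymp\mathsf h(u)=g/t$ on the interval, and (A.2) follows from $(\log\mathsf f)'\lesssim\mathsf h$ and $1/\mathsf h(u)\lesssim u$. Consequently, if $\mathsf G(c)-\psi=\mathrm o(\psi t)$, then $|c-u|\asymp|\mathsf G(c)-\psi|/g$.

**Lemma A.1** *Let $\xi_i(\theta)$, $\theta\in[-1,1]^q$, be $\mathcal F_i$-measurable, and put $M(\theta)=\sum_{i=1}^n\{\xi_i(\theta)-\mathsf E_{i-1}\xi_i(\theta)\}$. Suppose that for each $\theta$ and $0<\zeta\le1$ there are $\mathcal F_i$-measurable $\omega_i$ with*
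$$\sup_{|\theta'-\theta|_\infty\le\zeta}|\xi_i(\theta')-\xi_i(\theta)|\le\omega_i\le V_\infty,\qquad \sum_i\mathsf E_{i-1}\omega_i\le V_1\zeta,\qquad \sum_i\mathsf E_{i-1}\omega_i^2\le V_2\zeta,$$
*for constants $V_1,V_2,V_\infty$. Then for $x\ge1$ and integer $J\ge1$, with probability at least $1-e^{-x}$,*
$$\sup_\theta|M(\theta)-M(0)|\le C_q\{(V_2x)^{1/2}+V_\infty J(x+J)+V_12^{-J}\}.$$

**Proof of Lemma A.1.** Let grid $0$ be $\{0\}$, and let grid $j\ge1$ consist of the points of $2^{-j}\mathbb Z^q$ in the cube. It has at most $8^{jq}$ points. Link each to a point of grid $j-1$ within distance $2^{1-j}$, and apply (F) to each link with $y=x+5qj$. Summing over $j\le J$ bounds $M(\theta)-M(0)$ on grid $J$ by the first two terms.

Within distance $2^{-J}$ of a point of grid $J$, the change in $M$ is at most $|\sum_i(\omega_i-\mathsf E_{i-1}\omega_i)|+2V_12^{-J}$. Apply (F) to these sums with $y=x+5qJ$. The exceptional probabilities add up to at most $4e^{-x}\sum_{j\ge1}(8e^{-5})^{jq}<e^{-x}$. ■

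### A.2 The local empirical processes

Fix $0<\gamma<1/4$ and define
$$\delta=\kappa^{\gamma-1/4},\qquad R=s\kappa^\gamma=\psi t^{1/2}\kappa^{\gamma-1/2},\qquad \pi=t^{1/2}R=d\psi^{-2}\kappa^\gamma,$$
$$\Theta_m=\{(b,c):|b|\le R,\ |\mathsf G(c)-\psi|\le\pi\}.$$
With $e_i=\varepsilon_i-z_i'b$, let $H_0(b,c)$, $H_1(b,c)$ and $H_2(b,c)$ be the averages over $i\le n$ of
$$1_{(|e_i|\le c)},\qquad z_ie_i1_{(|e_i|\le c)},\qquad z_iz_i'1_{(|e_i|\le c)}.$$
Let $\Omega_K$ be the event that $n^{-1}\sum_i|z_i|^4\le K$ and $\|\Sigma_n^{-1}\|\le K$. Constants may now depend on $K$ and $\gamma$.

**Lemma A.2** *Suppose Assumption 2.1 holds, $m_1/n^{4/5}\to\infty$ and $n-m_2\to\infty$. On $\Omega_K$, outside an event of vanishing probability, it holds for all $m_1\le m\le m_2$ and $(b,c)\in\Theta_m$ that*
$$H_0(b,c)=\mathsf G(c)+A_m+\mathrm O(d\delta),\tag{A.3}$$
$$H_1(b,c)=D_m-\lambda\Sigma_nb+\mathrm O(\psi^3s\delta),\tag{A.4}$$
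$$H_2(b,c)=\psi\Sigma_n+\mathrm O(\psi\kappa^{-1/4}),\tag{A.5}$$
$$A_m\lesssim d\log\kappa,\qquad D_m\lesssim\psi^3s\log\kappa,\qquad B_m\lesssim\psi^3m^{-1/2}\log\kappa.\tag{A.6}$$

**Proof of Lemma A.2.** *1. Reductions.* Replace $z_i$ by zero when $\sum_{j\le i}|z_j|^4>Kn$. This preserves predictability and changes nothing on $\Omega_K$. We may thus assume $\sum_i|z_i|^4\le Kn$, and so $z_i\lesssim n^{1/4}$.

Throughout the range $\kappa\to\infty$ uniformly, so $\pi=\mathrm o(\psi t)$. If $\psi>1/2$ and $b\lesssim R$, then $z_i'b\lesssim n^{\gamma-1/4}=\mathrm o(t/g)$, because $g/t\lesssim\log n$. In that case (A.2) applies to every argument of $\mathsf f$ below, up to sign. If $\psi\le1/2$, then $\mathsf f\lesssim g$ everywhere.

*2. Compensators.* Let $p_j(w,c)=\int_{-c}^cv^j\mathsf f(v+w)\,dv$. The three summands have conditional means $p_0$, $z_ip_1$ and $z_iz_i'p_0$, evaluated at $w=z_i'b$. At $w=0$ we have $p_0=\mathsf G(c)$, $\partial_wp_0=p_1=0$ and $\partial_wp_1=-\lambda(c)$. Further,
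$$\partial_w^2p_0=\mathsf f'(w+c)-\mathsf f'(w-c)\lesssim\psi t\Lambda^2,$$
by the boundedness of $\mathsf f''$ if $\psi\le1/2$, and by (A.1) and (A.2) otherwise. Similarly $\partial_w^2p_1\lesssim\psi^3$. To see this, use the first expression in
$$\partial_w^2p_1=\int_{-c}^cv\{\mathsf f''(v+w)-\mathsf f''(w)\}\,dv=c\{\mathsf f'(w+c)+\mathsf f'(w-c)\}-\mathsf f(w+c)+\mathsf f(w-c)$$
if $\psi\le1/2$, and the second otherwise. From (A.1) and (A.2) we also get
$$\lambda(c)-\lambda\lesssim u(\psi g^2/t)(\pi/g)\lesssim\psi^3\kappa^{\gamma-1/2}.\tag{A.7}$$
The averages $\bar H_j$ of the conditional means therefore satisfy
$$\bar H_0-\mathsf G(c)\lesssim\psi t\Lambda^2R^2\lesssim d\delta^2,\qquad \bar H_2-\psi\Sigma_n\lesssim\pi+\psi R^2\lesssim\psi\kappa^{-1/4},$$
$$\bar H_1+\lambda\Sigma_nb\lesssim\psi^3R(R+\kappa^{\gamma-1/2})\lesssim\psi^3s\delta^2.$$

*3. Martingales for one $m$.* Put $M_j=n(H_j-\bar H_j)$. Parametrize an enlargement of $\Theta_m$ by $b=2R\theta_1$ and $\mathsf G(c)=\psi+3\pi\theta_2$, with $\theta=(\theta_1,\theta_2)$ in the cube. If $\theta$ moves by at most $\zeta$, the indicator $1_{(|e_i|\le c)}$ can change only when
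$$\big||e_i|-c\big|\le C\zeta(\pi/g+R|z_i|).$$
Let $I_i$ be the indicator of this event. Since $gR\lesssim\pi$, item 1 gives $\mathsf E_{i-1}I_i\lesssim\zeta\pi(1+|z_i|)$. Unimodality gives $p_0(w,c)\le\mathsf G(c)\lesssim\psi$. Lemma A.1 now applies to each coordinate of $M_0$, $M_1$ and $M_2$, with $\omega_i$ a constant multiple of
$$I_i,\qquad |z_i|\{uI_i+\min(u,\zeta R|z_i|)1_{(|e_i|\le c)}\},\qquad |z_i|^2I_i,$$
respectively. Up to constant factors its parameters are as follows, where the last column defines a unit $U_j$:
$$\begin{array}{c|cccc}
j&V_\infty&V_1&V_2&U_j\\ \hline
0&1&n\pi&n\pi&nd=(n\psi t)^{1/2}\\
1&n^{1/4}u&n(u\pi+\psi R)&n(u^2\pi+\psi R^2)&n\psi^3s=(n\psi^3)^{1/2}\\
2&n^{1/2}&n\pi&n^{3/2}\pi&n\psi\kappa^{-1/4}
\end{array}$$
Let $\ell=n\psi^2t$, so that $\kappa\le\ell\le n\psi^2$ and $(n\psi t)^{1/2}\le\ell$. Using $u\lesssim\psi t^{-1/4}$, each row satisfies
$$V_\infty\lesssim U_j\ell^{-1/4},\qquad V_1\lesssim U_j\ell\kappa^{\gamma-1/2},\qquad V_2\lesssim U_j^2\kappa^{\gamma-1/2}.$$
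Take $x=2\log\kappa$ and $J=\lceil\log_2\ell\rceil$. Except with probability $\mathrm O(\kappa^{-2})$,
$$\sup_\theta|M_j(\theta)-M_j(0)|\lesssim U_j\{\kappa^{\gamma/2-1/4}\log^{1/2}\kappa+\ell^{-1/4}\log^2\ell+\kappa^{\gamma-1/2}\}\lesssim U_j\delta.$$

At the centre we apply (F) with $y=2\log\kappa$. The sums $M_0(0)=nA_m$ and $M_1(0)=nD_m$ have differences $\mathrm O(U_j)$ and conditional variances $\mathrm O(U_j^2)$. The same holds for $nB_m$ with unit $(n\psi^5)^{1/2}$. Indeed, its summands have range $u^2$ and variance at most $\min(u^4\psi,\mathsf E\varepsilon_1^4)\lesssim\psi^5$. This gives (A.6). Likewise $M_2(0)\lesssim n^{1/2}\log\kappa\lesssim U_2$.

*4. All $m$.* Divide the range into consecutive blocks $[m,m+n\pi_m]$. Within a block, $\psi$, $t$, $\kappa$ and their powers change by factors $1+\mathrm o(1)$. Hence the enlargement of $\Theta_m$ contains $\Theta_{m'}$, including $(0,u_{m'})$, for each $m'$ in the block. Item 3 at $m$ and item 2 at $m'$ then give all assertions at $m'$, except the one for $B_{m'}$. For that, use
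$$B_m=-2\int_0^uv\{H_0(0,v)-\mathsf G(v)\}\,dv,\tag{A.8}$$
which gives $B_{m'}-B_m\lesssim u^2d\log\kappa\lesssim\psi^3m^{-1/2}\log\kappa$.

The last block has exceptional probability $\mathrm o(1)$. The sum over the other blocks is of order at most
$$\sum_{m=m_1}^{m_2}\frac{\kappa^{-2}}{n\pi}\le\sum_{m=m_1}^{m_2}\frac1{n^2\psi^6t^2}\lesssim\frac{n^4}{m_1^5}+\frac1{n-m_2}\to0.\qquad■$$

### A.3 The theorems

**Proof of Theorem 3.1.** Choose $1/4-\eta<\gamma<1/4-\nu$. Then $\delta=\mathrm o(\kappa^{-\nu})$ uniformly, and $|b_{m_1-1}|\le R_{m_1}$ with probability tending to one. As $K$ is arbitrary, it suffices to argue on the event where this bound and the conclusions of Lemma A.2 hold.

*1. Ordered residuals.* Let $|b|\le R$, and let $c$ be the $m$th or $(m+1)$st smallest $|e_i|$. Define $c_\pm$ by $\mathsf G(c_\pm)=\psi-A_m\pm C_1d\delta$. Since $d\log\kappa=\mathrm o(\pi)$, both $(b,c_\pm)$ lie in $\Theta_m$. As $1/n\le d\delta$, (A.3) gives $H_0(b,c_-)<m/n$ and $H_0(b,c_+)\ge(m+1)/n$ for large $C_1$. Thus $c_-<c\le c_+$, so $(b,c)\in\Theta_m$, and
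$$H_0(b,c)=\psi+\mathrm O(d\delta),\qquad g(c-u)=-A_m+\mathrm O(d\delta).\tag{A.9}$$
The second equation linearizes $\mathsf G$. By (A.2) the error in doing so is of order $\psi t^{-1}d^2\log^2\kappa\lesssim d\delta$.

*2. The recursion.* Suppose $|b_{m-1}|\le R_m$. Least squares gives $b_m=b_{m-1}+H_2^{-1}H_1$, evaluated at $b=b_{m-1}$ and $c=\hat r^{(m-1)}_{(m)}/\sigma$. By (A.4)–(A.6),
$$H_1=\lambda\Sigma_n(L_m-b_{m-1})+\mathrm O(\psi^3s\delta)\lesssim\psi^3R,\qquad H_2^{-1}=\psi^{-1}\{\Sigma_n^{-1}+\mathrm O(\kappa^{-1/4})\}.$$
Since $R\kappa^{-1/4}=s\delta$ and $1-\rho\asymp\psi^2$, we find
$$b_m=\rho_mb_{m-1}+(1-\rho_m)(L_m+w_m),\qquad w_m\lesssim s\delta.\tag{A.10}$$
Here $L_m+w_m\lesssim s\log\kappa=\mathrm o(R_m)$. Moreover, $R_{m+1}/R_m-1\lesssim(n\psi t)^{-1}=\psi^4/\kappa=\mathrm o(1-\rho_m)$. For large $n$, therefore,
$$|b_m|\le\tfrac12(1+\rho_m)R_m\le\min(R_m,R_{m+1}).\tag{A.11}$$
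By induction, (A.10) and (A.11) hold throughout the range. Both versions of (3.1) now follow from (A.9).

*3. Solving the recursion.* Let $m'=\max(m_1,\lceil m-n\pi_m\rceil)$. For $m'\le j\le m$ we have $(0,u_j)\in\Theta_m$, so (A.4), (A.6) and (A.7) give $L_j-L_m\lesssim s\delta$. The recursion (A.10) forms convex combinations. With $\Pi'=\prod_{j=m'}^m\rho_j$ it yields
$$b_m=\Pi'b_{m'-1}+(1-\Pi')L_m+\mathrm O(s\delta).$$
If $m'=m_1$, this is (3.2). Otherwise $\Pi'\le\exp(-\psi^2n\pi/C)\le\exp(-\kappa^{1/2}/C)$. By (A.11), $\rho_jR_j\le R_{j+1}$, so $\Pi_m|b_{m_1-1}|\le\Pi'R_{m'}$. All terms involving $\Pi'$ or $\Pi_m$ are then $\mathrm O(\Pi'R_m)=\mathrm O(s\delta)$, and (3.2) follows again.

*4. The variance.* Take $b$ and $c$ as in item 2, and put $Q(b)=n^{-1}\sum_i\min(e_i^2-u^2,0)$. Then
$$n^{-1}\sum_{i\in S^{(m)}}e_i^2=Q(b)+u^2H_0(b,c)+\mathrm O\{|c^2-u^2|\,|H_0(b,c)-H_0(b,u)|\}.$$
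By (A.1) and (A.9), $c^2-u^2\lesssim u^2(\psi t)^{-1}d\log\kappa\le u^2\kappa^{-1/2}\log\kappa$. The other factor in the remainder is $\mathrm O(d\log\kappa)$. The right hand side is thus $Q(b)+u^2\psi+\mathrm O(u^2d\delta)$. Next,
$$Q(0)=B_m+\tau-u^2\psi,\qquad Q(b)-Q(0)=-2\int_0^1b'H_1(vb,u)\,dv\lesssim\psi^3R^2.$$
Replacing $b_{m-1}$ by $b_m$ reduces the normalized sum of squares by $H_1'H_2^{-1}H_1\lesssim\psi^5R^2$. Since $R^2\le m^{-1/2}\delta^2$ and $u^2d\lesssim\psi^3m^{-1/2}$, division by $\tau$ gives (3.3) with remainder $\mathrm O(m^{-1/2}\delta)$.

*5. The test statistic.* As $m\ge\kappa$, item 4 and (A.6) imply $\sigma/\hat\sigma^{(m)}=1-B_m/(2\tau)+\mathrm O(m^{-1/2}\delta)$. With $c=\hat r^{(m)}_{(m+1)}/\sigma$, write
$$g(T_m-u)=g(c-u)\,\sigma/\hat\sigma^{(m)}+ug\,(\sigma/\hat\sigma^{(m)}-1).$$
Now (3.4) follows from (A.6), (A.9) and $ug\,m^{-1/2}\lesssim d\,t^{1/2}\Lambda\lesssim d$. ■

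**Proof of Theorem 3.2.** Put $\gamma=1/4-\eta$ and $m'=\min(m_1,\lfloor n^{9/10}\rfloor)$. It suffices to show that $|b_{m'-1}|\le R_{m'}$ with probability tending to one, since the induction (A.11) carries this bound to $m_1$. In this proof $\psi$, $\kappa$ and $R$ refer to $m'$, so that $\psi\to0$ and $\kappa\to\infty$.

For $m'/2<m<m'$, let $c$ be the $m$th smallest $|\varepsilon_i-b|$, and let $\Phi_m(b)=b+H_1/H_0$ be the average of the errors in $[b-c,b+c]$. Then $b_m=\Phi_m(b_{m-1})$. The window holds $m$ consecutive order statistics, or $m+1$ at a tie, and these move upwards with $b$. Hence $\Phi_m$ is non-decreasing.

*1. The random part.* Divide the line into cells $\{v:j\psi<\mathsf F(v)-1/2\le(j+1)\psi\}$. Let $\omega_j$ be the oscillation of $\mathsf F_n-\mathsf F$ on cell $j$, where $\mathsf F_n$ is the empirical distribution function of the errors. Doob's inequality gives $\mathsf E\omega_j^2\lesssim\psi/n\asymp\psi^6/\kappa$. Apply Markov's inequality to $\sum_j\omega_j^2/(1+|j|)^2$. With probability tending to one,
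$$\omega_j\le(1+|j|)\psi^3\kappa^{(\gamma-1)/2}\qquad\text{for all }j.$$
In particular $\max_j\omega_j=\mathrm o(\psi)$. Each window therefore meets at most three cells and has $p_0(b,c)\asymp\psi$, which implies $c\gtrsim\psi$. For $b\ge R$ we have $\mathsf G(b)\gtrsim\psi\kappa^{\gamma-1/2}$, and partial integration gives
$$H_1(b,c)-p_1(b,c)\lesssim c\psi^2\kappa^{(\gamma-1)/2}\{\psi+\mathsf G(b)\}=\mathrm o\{c\psi^2\mathsf G(b)\}.$$

*2. The drift.* We claim that
$$-p_1(b,c)=\int_0^cv\{\mathsf f(b-v)-\mathsf f(b+v)\}\,dv\ge c\psi^2\mathsf G(b)/C.$$
If $0<b\le1$, then $c\asymp\psi$. Since $-\mathsf f'(w)\ge w/C$ on $[0,2]$, the term in braces is at least $bv/C$, and the claim follows.

If $b>1$, the window lies in $[1/2,\infty)$, where $-(\log\mathsf f)'\ge\mathsf f/C$. Thus $\mathsf f(b+v)\le\mathsf f(b-v)\exp\{-p_0(b,v)/C\}$, and the term in braces is at least a constant times $p_0(b,v)\,\partial_vp_0(b,v)$. Monotonicity of $\mathsf f$ gives
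$$p_0(b,c/5)\le(2c/5)\,\mathsf f(b-c/5)\le p_0(b,c)/2.$$
Integration over $c/5\le v\le c$ then proves the claim.

*3. Conclusion.* Items 1 and 2 give $\Phi_m(b)\le b-\psi^2\min(b,1)/C$ for $b\ge R$. By monotonicity, $\Phi_m(b)\le R$ for $b\le R$. With probability tending to one, $|b_m|\le\max_i|\varepsilon_i|\le n^{1/4}$ for all $m\ge m_0$, and $m_0<m'/2$ for large $n$. Starting from step $m'/2$, the sequence therefore falls below $R$ within $\mathrm O\{\psi^{-2}(n^{1/4}+\log n)\}=\mathrm O(n^{13/20})=\mathrm o(m')$ steps and stays there until step $m'-1$. The lower bound follows by symmetry. ■

**Proof of Theorem 3.3.** For $m\ge n-k$, the set $S^{(m)}$ omits at most $k$ observations. Both $\max_i|z_i|$ and $\max_i|\varepsilon_i|$ are $\mathrm O_{\mathsf P}(n^{1/4})$. The sums of $z_iz_i'$, $z_i\varepsilon_i$ and $\varepsilon_i^2$ over $S^{(m)}$ therefore equal $n\Sigma_n$, $0$ and $n$, up to $\mathrm O_{\mathsf P}(n^{1/2})$. Also $1-\tau\le(t\,\mathsf E\varepsilon_1^4)^{1/2}$. Hence $b_m$ and $\hat\sigma^{(m)}/\sigma-1$ are $\mathrm O_{\mathsf P}(n^{-1/2})$, and
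$$T_m=|\varepsilon|_{(m+1)}+\mathrm O_{\mathsf P}(n^{-1/4}).$$
The hazard is $\mathrm O_{\mathsf P}(\log n)$ at $|\varepsilon|_{(m+1)}$. As $1/\mathsf h$ is Lipschitz, this remains so between that point and $T_m$. The ratio of their tail probabilities thus tends to one, and the first claim reduces to the standard limit for extreme uniform order statistics.

As a function of $-\log(1-\mathsf G)$, the function $\log\mathsf h$ has the bounded derivative $-(1/\mathsf h)'$. Since $\int_u^{T_m}\mathsf h\xrightarrow{\mathsf D}\log(k/\Gamma_k)$ for $m=n-k$, it follows that $ng(T_m-u)=k\,\mathsf h(u)(T_m-u)=\mathrm O_{\mathsf P}(1)$. For normal errors $\mathsf h(v)\sim v$, so the integral is $\mathsf h(u)(T_m-u)\{1+\mathrm o_{\mathsf P}(1)\}$. ■

**Proof of Theorem 3.4.** (i) By (K), the process
$$W_n(v)=(2n/\psi)^{1/2}\{(\mathsf F_n-\mathsf F)(uv)-(\mathsf F_n-\mathsf F)(0)\}$$
converges weakly, uniformly on compact sets, to a two-sided Brownian motion $W$. Almost surely,
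$$A_m=(\psi/2n)^{1/2}\{W_n(1)-W_n(-1)\},\qquad D_m=u(\psi/2n)^{1/2}\int_{-1}^1v\,dW_n(v).$$
Suppose both expansions hold. Since $s\asymp u$, the ratio $b_m/u$ converges, jointly with $W_n$, to $Y=c_1\int_{-1}^1v\,dW(v)$, where $c_1=\lim(\psi/2n)^{1/2}/\lambda>0$. For $c=\hat r^{(m)}_{(m+1)}/\sigma$ we get $c/u\to1$ in probability and $\mathsf G(c)=\psi-A_m+\mathrm o_{\mathsf P}(d)$.

Now $H_0(b_m,c)=\psi+\mathrm O(1/n)$, while $p_0(b_m,c)=\mathsf G(c)+\mathsf f''(0)cb_m^2\{1+\mathrm o_{\mathsf P}(1)\}$. Subtract, multiply by $(2n/\psi)^{1/2}$ and pass to the limit. For a constant $c_2$ this gives
$$W(Y+1)-W(Y-1)=W(1)-W(-1)+c_2Y^2\qquad\text{almost surely}.$$
On the event $0<Y<2$, which has positive probability, the path of $W$ on $[-1,1]$ determines every term except $W(Y+1)$. That term has a non-degenerate conditional normal distribution, which is a contradiction.

(ii) Multiplied by $n$, the right hand side of (3.4) has a centred Poisson limit, because $nugB_m/\tau=\mathrm O_{\mathsf P}(n^{-1/2}\log n)$. By Theorem 3.3, the left hand side multiplied by $n$ has a continuous limit. ■

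**Proof of Theorem 4.1.** It suffices to consider $\mathsf P(\hat m>\bar m)$ for an arbitrary sequence $\bar m$. Note that $q_n^2\sim2\log\log n$. Let $\alpha_n$ be the empirical process of the uniform variables $\mathsf G(|\varepsilon_i|)$. By (3.4) and (A.8), the leading term of $Z_m$ is $Y_m=Y_m'+Y_m''$, where
$$Y_m'=-\frac{\alpha_n(\psi)}{\varsigma},\qquad Y_m''=\frac{ug}{\varsigma\tau}\int_0^uv\,\alpha_n\{\mathsf G(v)\}\,dv.$$
Put $l=(\log n)^3$. Within $[m_1,\bar m]$, call a step *early* if $lm_1\le m\le n/l$, and *late* if $l\le n-m\le n/l$.

*1. Moment bounds.* Split the steps $m\le n/2$ into dyadic blocks according to $m$, and the others according to $n-m$. We have $\|\alpha_n(x)\|_4\lesssim\{x(1-x)+1/n\}^{1/2}$. Doob's inequality for the martingale $\alpha_n(x)/(1-x)$, and for its reflection, shows that the maximum of $|Y_m'|$ over a block has bounded $L^4$-norm.

For $Y_m''$, take absolute values inside the integral, extend it to the largest $u$ of the block, and apply Minkowski's inequality. For $m\le n/2$ the integral has norm $\mathrm O(\psi^{5/2})$, and its coefficient is $\mathrm O(\psi^{-5/2})$. For $m>n/2$ the integral has norm $\mathrm O(\Lambda)$, because $1/n\le1-\mathsf G(v)\lesssim v^{-4}$ on its range, and its coefficient is $\mathrm O(t^{1/2}\Lambda)$. The block maximum of $|Y_m''|$ thus has bounded $L^4$-norm, which is $\mathrm O(t^{1/2}\Lambda^2)$ in the second case.

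*2. Steps that are neither early nor late.* These occupy $\mathrm O(\log\log n)$ blocks. On them, $\max|Y_m|=\mathrm O_{\mathsf P}\{(\log\log n)^{1/4}\}=\mathrm o_{\mathsf P}(q_n)$. By Theorem 3.3, each $Z_{n-k}$ with fixed $k$ is $\mathrm O_{\mathsf P}(1)$. We can therefore let $K_n\to\infty$ so slowly that $K_n\le\min(l,n-m_1)$ and $\max_{k\le K_n}|Z_{n-k}|=\mathrm o_{\mathsf P}(q_n)$.

Apply Theorem 3.1 with $m_2=n-K_n$ and some $\nu>0$. It shows that the probability of a rejection in these steps vanishes. On the early and late steps $\kappa\gtrsim l$, so it also gives $Z_m-Y_m=\mathrm o_{\mathsf P}(1/q_n)$ uniformly there. Only the distribution of $\alpha_n$ now matters, and we may use the construction (K).

*3. Late steps.* Summing the bound in item 1 over blocks gives $\max|Y_m''|=\mathrm O_{\mathsf P}(l^{-1/3})$. The process
$$X_2(-\log t)=t^{-1/2}\{W(1)-W(1-t)\}$$
has the covariance in (P), so its maximum modulus over these steps is $\mathrm O_{\mathsf P}(q_n)$. By (K) and (4.1), $Y_m=X_2(-\log t)+\mathrm o_{\mathsf P}(1/q_n)$ uniformly.

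*4. Early steps.* On $[0,u]$ we have $\mathsf g(v)=\mathsf g(0)\{1+\mathrm O(\psi^2)\}$. Substitute $x=\mathsf G(v)$ and use (K) and (4.1). This gives $Y_m=X_1(5\log\psi)+\mathrm O_{\mathsf P}(l^{-1/2})$ uniformly, where
$$X_1(5\log\psi)=-\Big(\frac5\psi\Big)^{1/2}\Big\{W(\psi)-\frac3{\psi^2}\int_0^\psi xW(x)\,dx\Big\}=-\Big(\frac5\psi\Big)^{1/2}\int_0^\psi P_2(x/\psi)\,dW(x).$$
For $0<r\le1$, the function $P_2(rx)$ differs from $r^2P_2(x)$ by a constant. The covariance between the values at $\psi$ and $r\psi$ is therefore
$$5r^{1/2}\int_0^1P_2(x)P_2(rx)\,dx=r^{5/2}.$$
Thus $X_1$ also has the covariance in (P). On the ranges used, $X_1$ and $X_2$ involve disjoint increments of $W$ and are independent.

*5. Conclusion.* The arguments of $X_1$ and $X_2$ form grids of mesh $\mathrm O(1/l)$ in intervals of length $\mathrm O(\log n)$. Since $\mathsf E\sup_{0\le y\le\zeta}|X_j(y)-X_j(0)|^4\lesssim\zeta^2$, replacing the grid maxima by suprema causes an error $\mathrm O_{\mathsf P}\{(l^{-1}\log n)^{1/4}\}=\mathrm o_{\mathsf P}(1/q_n)$.

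The two lengths add up to $\chi_{\bar m}+\mathrm O(\log\log n)$, because $\chi_m$ increases by $\mathrm O(1)$ over each dyadic block. A change of $\mathrm o(1/q_n)$ in $q_n$ multiplies $q_n\varphi(q_n)$ by $1+\mathrm o(1)$. Pass to subsequences along which each length times $q_n\varphi(q_n)$ converges. Then (P) and independence give
$$\mathsf P(\hat m>\bar m)=\exp\{-\tfrac12\chi_{\bar m}q_n\varphi(q_n)\}+\mathrm o(1).\qquad■$$
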